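# Recovering Sparse Covariance Structures from Gaussian Samples under Unknown Convex Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When individuals enter a sample according to a few unobserved scores, a sparse population covariance is distorted by a low rank matrix. Low rank plus sparse decompositions need an incoherence condition to undo this distortion. We show that none is needed in the following model. The population is Gaussian, with eigenvalues bounded above and below. An individual is observed exactly when a fixed number $r$ of unknown linear functions of its variables fall in an unknown convex set, whose probability is bounded below. With $p$ variables and at most $s$ nonzero covariances per row, a polynomial time estimator recovers the population covariance at the spectral norm rate $\sqrt{(p+s^4)/n}$ once $n\ge p+s^{r+6}$, up to logarithmic factors. If every score has a non-negligible effect, the entrywise error is nearly $n^{-1/2}$, and the number of scores and the signs of all entries above that level are recovered exactly. No method can recover the sparsity pattern from fewer than order $p$ observations. For fixed $r$, the case $s=p$ learns an arbitrary Gaussian under such selection to total variation error $\varepsilon$ in time polynomial in $p$ and $1/\varepsilon$.

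## 1 Introduction

The theory of large covariance matrices usually takes the sample to be representative. Often it is not. Admitted students, approved borrowers and surviving funds are observed because they passed a screen, and the analyst may know neither what was screened nor where the cutoffs were. Such selection creates some correlations and hides others.

Let the population be $N(\mu^*,S^*)$ on $\mathbb R^p$, with $S^*$ sparse. We observe iid $X_1,\dots,X_n$ from
$$N(\mu^*,S^*)\ \text{ conditioned on }\ K=\{x:A^Tx\in K_0\},\tag{1}$$
where $A\in\mathbb R^{p\times r}$ and the closed convex set $K_0\subset\mathbb R^r$ are both unknown. Rejected individuals are neither seen nor counted. By the selection formula of Pearson (1903), the observed covariance is
$$\Sigma^*=S^*-L^*,\qquad \operatorname{rank}(L^*)\le r.\tag{2}$$
Convexity makes $L^*$ positive semidefinite. Three examples follow.

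1. *Multiple cutoffs.* Each of $r$ composite scores must exceed a threshold, so $K$ is an intersection of $r$ halfspaces.
2. *Trimming.* Individuals with outlying scores are discarded, so $K_0$ is an ellipsoid.
3. *A masked spike.* Let $S^*=I+\vartheta vv^T$ with $v$ sparse, and let $K=\{|v^Tx|\le t\}$. For a suitable $t$ we get $\Sigma^*=I$.

Luo (2011) proposed recovering model structures from decompositions such as (2), and listed conditioning on hidden variables among the motivating models. His LOREC estimator recovers the rank and the sparsity pattern when $n\ge p$, under signal strength conditions and the incoherence condition of Chandrasekaran et al. (2011). Agarwal et al. (2012) replace incoherence by an entrywise bound on $L^*$, at the price of an error that does not vanish with $n$. Example 3 shows that every method based on the sample covariance needs some such condition.

This paper shows that in model (1) the full sample determines $S^*$ without any such condition. For fixed $r$ the computation takes polynomial time, and for small $s$ the required sample size is nearly linear in $p$. We also show that order $p$ observations are necessary, although order $\log p$ suffice for a representative sample.

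The closest earlier results concern truncated Gaussians. Daskalakis et al. (2018), and Bhattacharyya et al. (2021) for sparse precision matrices, assume that membership in $K$ can be queried. For unknown sets of bounded Gaussian surface area, Kontonis et al. (2019) treat diagonal covariances and Lee et al. (2024) treat general ones. These algorithms cover sets of the form (1), but take time $p^{\mathrm{poly}(1/\varepsilon)}$ to reach accuracy $\varepsilon$. Lee et al. obtain time polynomial in $p/\varepsilon$ for a single halfspace and for axis-parallel boxes. To our knowledge, such a guarantee was not available even for an intersection of two arbitrary halfspaces. Some restriction on the selection rule is needed. There are statistical query lower bounds for certain nonconvex sets (Diakonikolas et al., 2024), and unrestricted rules require a sample size exponential in $1/\varepsilon$ (Verchand et al., 2026).

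We use several known ideas. Vempala (2010) finds the relevant subspace of a convex set from the variance it removes from a *known* Gaussian. Non-Gaussian component analysis finds hidden subspaces from statistics beyond the covariance (Blanchard et al., 2006; Vempala and Xiao, 2011). Diakonikolas et al. (2018) localize a Gaussian by rejection sampling, and Courtade and Fathi (2020) derive approximate Stein identities from near equality in the Poincaré inequality.

The main new ingredient is Lemma 7. It shows that a convex truncation in $r$ dimensions cannot imitate any Gaussian through order $r+6$, with a discrepancy at least proportional to the mass removed. It also shows that the higher cumulants of the truncated law are controlled, direction by direction, by the low rank part of its covariance. The first fact removes incoherence, and the second gives the nearly linear sample size.

Section 2 describes the estimator and Section 3 states its guarantees. Section 4 treats computation and Section 5 lists open questions. Proofs are in the Appendix.

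**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The entrywise norms of matrices and tensors are $|\cdot|_1$, $|\cdot|_F$ and $|\cdot|_\infty$. For a symmetric tensor $T$, its contraction with a vector $u$ in one index is $T(u)$. The projector onto a subspace $U$ is $P_U$. We put $\Theta=(S^*)^{-1}$ and $\ell=\log n$, with $n\ge3$. Let $V$ be the smallest subspace with $K=K+V^\perp$, and let $d=\dim V\le r$. Thus $d$ is the number of scores that the rule actually uses. Positive constants $c,C$ may change between occurrences.

## 2 Method

We remove the unknown selection by applying a second, known one. First center the data at a sample mean, which lies well inside $K$. For a subspace $U$ and a width $\zeta$, put $H=\zeta^{-2}P_U$. *Filter* the sample by keeping each observation $x$ with probability $\exp(-x^THx/2)$. The retained observations follow $N(\mu_U,S_U)$ conditioned on $K$, where
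$$S_U=(\Theta+H)^{-1},\qquad \mu_U=S_U\Theta\mu^*.\tag{3}$$
Let $\eta_U$ be the probability of $K^c$ under $N(\mu_U,S_U)$. We call it the *leakage*. When it is negligible, the filtered sample is effectively Gaussian and (3) can be inverted. With $\hat m$ and $\hat\Sigma$ the filtered sample mean and covariance, this gives the estimates
$$Y=(\hat\Sigma^{-1}-H)^{-1},\qquad \hat\mu=Y\hat\Sigma^{-1}\hat m.\tag{4}$$

The leakage is negligible when $U$ is close to $V$. We build $U$ one direction at a time from the cumulant tensors $T_k$ of the filtered law, $3\le k\le r+6$. These have $p^k$ entries, so their sample versions $T_{k,n}$ must be regularized.

The matrix $Y$ supplies the regularization. Let $Y_\tau$ be $Y$ with its entries clipped to $[-\tau,\tau]$. Clipping suppresses the sparse component and preserves the diffuse part of the low rank component. Form a dictionary $\mathcal A$ of unit vectors, consisting of

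- the coordinate vectors;
- an orthonormal eigenbasis of $Y_\tau$ for each $\tau=2^{-j}$, $0\le j\le\log_2 n$;
- an orthonormal basis of $\hat\Sigma U$.

Let $\Psi_k$ have columns $a_1\otimes\dots\otimes a_k$, with $a_i\in\mathcal A$. Compute $T_{k,n}$ from a fresh filtered sample, and set
$$\hat T_k=\Psi_k\hat\beta,\qquad \hat\beta\in\arg\min_\beta\Big\{\tfrac12|T_{k,n}-\Psi_k\beta|_F^2+\lambda|\beta|_1\Big\}.\tag{5}$$
Let $\hat A_k$ be $(\hat\Sigma^{-1/2})^{\otimes k}\hat T_k$, arranged as a $p\times p^{k-1}$ matrix. Choose any $k$ with $\|\hat A_k\|\ge1/\ell$, and take $k=4$ if there is none. The direction added to $U$ is
$$\hat b=\hat\Sigma^{-1/2}\hat v,\qquad \hat v\text{ a leading left singular vector of }\hat A_k.\tag{6}$$
After $r$ rounds we apply (4) once more and report $\hat S=Y$ and $\hat\mu$.

The tuning parameters are $\zeta=\ell^{-a}$ and $\lambda=\ell^{a'}n^{-1/2}$, for constants $a,a'$ fixed in the Appendix. The estimator uses neither $s$ nor $d$.

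## 3 Theoretical Guarantees

We assume model (1) and two conditions.

**(C1)** The eigenvalues of $S^*$ lie in $[\epsilon_0,\epsilon_0^{-1}]$, where $0<\epsilon_0<1$, and each row of $S^*$ has at most $s$ nonzero entries.

**(C2)** The population probability of $K$ is at least $\alpha>0$.

The quantities $r,\alpha,\epsilon_0$ are fixed, and all constants may depend on them. The columns of $A$ may be sparse, dense or nearly collinear, and $K_0$ need not be smooth or bounded.

### 3.1 Results for Recovering the Population Structure

**Theorem 1.** *Assume (C1) and (C2). There are constants $C_1,C_2$ such that, if*
$$n\ge C_1\,(p+s^{r+6})\,\ell^{C_1},\tag{7}$$
*then with probability at least $1-1/n$,*
$$\|\hat S-S^*\|+\|\hat\mu-\mu^*\|\le \ell^{C_2}\sqrt{\frac{p+s^4}{n}}.$$

This bound is uniform over selection rules, including those in which some score matters too little to be detected. When every score matters, the model structure is recovered exactly. Let $\Sigma_n$ be the sample covariance of the unfiltered data, and put $\hat L=\hat S-\Sigma_n$.

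**Theorem 2.** *Assume (C1), (C2), and that the nonzero eigenvalues of $L^*$ are at least a constant $\theta>0$. Assume (7), with constants that may now depend on $\theta$. With probability at least $1-1/n$,*
$$|\hat S-S^*|_\infty\le\frac{\ell^{C_2}}{\sqrt n},\qquad \|\hat L-L^*\|\le\ell^{C_2}\sqrt{\frac pn},$$
*and the number of eigenvalues of $\hat L$ above $1/\ell$ equals $\operatorname{rank}(L^*)=d$. If the nonzero entries of $S^*$ exceed $2\ell^{C_2}/\sqrt n$ in magnitude, then on the same event, thresholding $\hat S$ at $\ell^{C_2}/\sqrt n$ recovers $\operatorname{sign}(S^*)$.*

These are the kinds of conclusion that Luo (2011) obtains under incoherence. Up to logarithms, the entrywise rate is that of a representative sample.

### 3.2 Results for Other Losses

Let $\hat S_s$ keep the $s$ entries of largest magnitude in each column of $\hat S$.

**Corollary 3.** *Under the conditions of Theorem 1, with probability at least $1-1/n$,*
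$$|\hat S_s-S^*|_F\le\ell^{C}\sqrt{(sp+s^4)/n}.$$

Error of order $\sqrt{sp/n}$ is unavoidable even with no selection and a known block diagonal pattern. Hence, under (7) and for $s\le p^{1/3}$, unknown selection costs at most logarithmic factors in this loss.

The next result needs neither sparsity nor eigenvalue bounds.

**Corollary 4.** *Assume only (C2) and that $S^*$ is nonsingular. If $n\ge Cp^{r+6}\ell^{C}$, a polynomial time estimator returns a Gaussian within total variation distance $\ell^{C}p^2/\sqrt n$ of $N(\mu^*,S^*)$, with probability at least $1-C/n$.*

Thus $p^{r+6}+p^4/\varepsilon^2$ observations suffice for accuracy $\varepsilon$, up to logarithms. The exponent of $p$ does not depend on $\varepsilon$.

### 3.3 Lower Bounds

The term $p$ in (7) is necessary, even for deciding whether one given entry vanishes.

**Theorem 5.** *There is a family of models satisfying (C1) and (C2) with $r=s=2$, $\alpha=1/4$ and $\epsilon_0=1/2$, whose nonzero entries of $S^*$ and nonzero eigenvalues of $L^*$ all exceed an absolute constant, with the following property. If $n\le(p-2)/20$, every test of $S^*_{12}=0$ errs with probability at least $2/5$ under some model in the family.*

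For $2\le s\le p^{1/(r+6)}$, $r\ge 2$ and signals of small constant size, Theorems 2 and 5 determine the sample complexity of structure recovery up to logarithms. Below order $p$ observations the entrywise error stays constant. A polylogarithmic factor above, it is nearly $n^{-1/2}$.

For the term $s^4$ we have evidence from a restricted class of procedures.

**Proposition 6.** *Let $D\ge1$, $CD\ell\le s\le\sqrt p$ and $n\ge s^4$. There is a prior on models satisfying (C1) and (C2) with $r=1$ and $\alpha=\epsilon_0=1/2$, all having*
$$\|S^*-I\|\ge \frac{c\,s^2}{D^2\ell^2\sqrt n},$$
*such that every polynomial $f(X_1,\dots,X_n)$ of degree at most $D$ satisfies $|\mathbb E_1f-\mathbb E_0f|\le\frac12(\operatorname{Var}_0f)^{1/2}$. Here index 1 refers to this prior, and index 0 to $N(0,I)$ without selection.*

## 4 Algorithm and Complexity

**Algorithm 1.**

1. Split the data into $2r+2$ nearly equal batches. Subtract the mean of the first batch from all others. Set $U_0=\{0\}$.
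2. For $t=0,\dots,r-1$:
   - filter two unused batches with $U=U_t$;
   - from the first, compute $\hat\Sigma$, $Y$ and $\mathcal A$;
   - from the second, compute (5) for $3\le k\le r+6$;
   - compute $\hat b$ by (6), and set $U_{t+1}=U_t+\operatorname{span}(\hat b)$.
3. Filter the last batch with $U=U_r$. Return (4), adding the subtracted mean back to $\hat\mu$.

We count real arithmetic operations and treat eigendecompositions as exact. The only other iterative step is (5), which has $N=O(p\ell)^{k}$ unknowns. Its gradient is $N$-Lipschitz, and its minimizers satisfy $|\hat\beta|_1\le|T_{k,n}|_F^2/(2\lambda)$. The $O(t^{-2})$ bound for the accelerated proximal gradient method (Beck and Teboulle, 2009) therefore gives objective accuracy $n^{-2}$ in polynomially many steps. The proofs allow for this optimization error. On the event of Theorem 1, the total cost is $(np^{r})^{O(1)}$.

## 5 Discussion

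In model (1), selection is recorded in both the covariance and the higher cumulants. The covariance cannot identify the population, and the cumulants have too many entries to estimate directly. Used together, they identify it from nearly $p$ observations when $s$ is small.

The scores must be functions of the observed variables. If a score has its own unobserved noise, as the conditioning variables in Luo's example may, then $S^*$ is not identifiable under (C1) and (C2) alone. Section A.6 gives an example. Some further assumption, such as incoherence, is then necessary.

The guarantees are theoretical. The number $r$ is fixed, the logarithmic exponents are large, and we report no numerical study. We do not know whether the exponent of $s$ in (7) must grow with $r$, or what the best polynomial time rate is for $s>\sqrt p$.

## Appendix: Proofs

### A.1 Convex truncations of the standard Gaussian

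Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with density $\phi$. We use two classical facts about a convex set $K$ with nonempty interior.

- If $Z\sim\gamma(\cdot\mid K)$, then $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$ for locally Lipschitz $f$ (Brascamp and Lieb, 1976).
- The integral of $\phi$ over $\partial K$ is at least $c\min\{\gamma(K),\gamma(K^c)\}$ (Gaussian isoperimetry; Borell, 1975).

**Lemma 7.** *Let $1\le d\le r$. Let $K\subsetneq\mathbb R^d$ be closed and convex, and contain the ball of radius $\rho$ about a point $z_0$ with $\|z_0\|\le1/\rho$. Put $\eta=\gamma(K^c)$ and $h=\log(3/\eta)$. Let $Z\sim\gamma(\cdot\mid K)$ have mean $\bar z$, covariance $I-M$ and cumulant tensors $\kappa_k$. The following hold for $3\le k\le r+6$ and $u\in\mathbb R^d$, with constants depending only on $r$ and $\rho$.*

*(a) $0\preceq M\preceq(1-c)I$. If $Mu=0$, then $K+\mathbb Ru=K$.*

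*(b) If $z_0\pm u\in K$, then $|u\cdot\bar z|+\|Mu\|+|\kappa_k(u)|_F\le C\eta h^C$. In particular, $\|\bar z\|+\|M\|+|\kappa_k|_F\le C\eta h^C$.*

*(c) $|\kappa_k(u)|_F^2\le C\eta h^C\,u^TMu$.*

*(d) Either $|\kappa_4|_F\ge c\eta$, or $|\kappa_j|_F\ge c$ for some $3\le j\le r+6$.*

*Proof.* Since $\gamma(K)\ge c$, the unit projections of $Z$ have bounded moments and bounded densities. Hence $M\preceq(1-c)I$, and $\bar z$ is at distance at least $c$ from every supporting hyperplane of $K$. The Brascamp–Lieb inequality gives $M\succeq0$. By Hölder's inequality with exponent $2h$, for fixed $j$,
$$\int_G(1+\|z\|)^j\,d\gamma\le C\eta h^{j/2}\quad\text{whenever }\gamma(G)\le C\eta.\tag{8}$$

Let $\nu$ be the outer unit normal of $K$. Let $\sigma$ be surface measure on $\partial K$ weighted by $\phi/\gamma(K)$. For the vector fields $F$ used below, the divergence theorem gives
$$\int F\cdot\nu\,d\sigma=\mathbb E[\operatorname{div}F-Z\cdot F]=-\frac1{\gamma(K)}\int_{K^c}(\operatorname{div}F-z\cdot F)\,d\gamma.\tag{9}$$
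Define
$$\Lambda_u(f)=\mathbb E[\partial_uf-(u\cdot Z)f]=\int f\,(u\cdot\nu)\,d\sigma.$$
If $\psi$ is the cumulant generating function of $Z$, then
$$\Lambda_u(e^{t\cdot z-\psi(t)})=u\cdot t-u\cdot\nabla\psi(t).$$
Differentiate at $t=0$. It follows that $u\cdot\bar z$, each entry of $Mu$, and each entry of $\kappa_k(u)$ has the form $\Lambda_u(q)$. Here $q$ is a polynomial of degree at most $r+5$ with bounded coefficients.

*Part (b).* If $z_0\pm u\in K$, then $|u\cdot\nu|\le(z-z_0)\cdot\nu$ on $\partial K$. Thus $|\Lambda_u(q)|\le C\int F\cdot\nu\,d\sigma$ for $F=(1+\|z\|^2)^{r+5}(z-z_0)$. Apply the last expression in (9), and then (8). The second claim follows by letting $u$ range over $\|u\|=\rho$.

*Parts (a) and (c).* The bilinear form $\mathbb E[\nabla f\cdot\nabla g]-\operatorname{Cov}(f,g)$ is positive semidefinite. Cauchy–Schwarz with $g(z)=u\cdot z$ gives
$$|\Lambda_u(f)+(u\cdot\bar z)\,\mathbb Ef|^2\le u^TMu\;\mathbb E\|\nabla f\|^2.$$
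The function $f=(\rho-\|z-z_0\|)_+$ vanishes on $\partial K$ and has $\mathbb Ef\ge c$. It yields $(u\cdot\bar z)^2\le Cu^TMu$. Therefore, for general $f$,
$$\Lambda_u(f)^2\le C\,u^TMu\;\mathbb E(f^2+\|\nabla f\|^2).\tag{10}$$
If $Mu=0$, then $u\cdot\nu=0$ almost everywhere on $\partial K$, so $K+\mathbb Ru=K$. This completes (a).

Let $g(z)=\inf\{t>0:z-z_0\in t(K-z_0)\}$, which is $1/\rho$-Lipschitz. Put $h'=C'h$ for a large constant $C'$, and $\chi=(1-h'(1-g))_+$. Then $\chi=1$ on $\partial K$, and $0\le\chi\le1$ on $K$. Also $\chi$ vanishes outside $G=\{g>1-1/h'\}$.

The set $G$ is the image of $K^c$ under $z\mapsto z-(z-z_0)/h'$. A change of variables and Hölder's inequality with exponent $2h$ give
$$\gamma(G)\le\int_{K^c}e^{C(1+\|z\|^2)/h'}\,d\gamma\le C\eta^{1-1/(2h)}\le C\eta.$$
Since $\Lambda_u$ depends only on boundary values, $\Lambda_u(q)=\Lambda_u(q\chi)$. Apply (10) to $f=q\chi$ and use (8). This proves (c).

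*Part (d).* Let $d\omega=(z-\bar z)\cdot\nu\,d\sigma$, so that $\omega\ge c\sigma$. Taking $F=z-\bar z$ in (9) shows that $\omega$ has total mass $\operatorname{tr}M$. Taking $F$ constant shows that $\bar z=-\int\nu\,d\sigma$. Together with isoperimetry, these give
$$\operatorname{tr}M\ge c\eta,\qquad\|\bar z\|\le C\operatorname{tr}M.\tag{11}$$

Put $y=(I-M)^{-1/2}(z-\bar z)$. Under the law of $Z$, it has mean zero, covariance $I$, and cumulants comparable in norm to the $\kappa_k$. We have
$$z\cdot(z-\bar z)=\|y\|^2-y^TMy+\bar z^T(I-M)^{1/2}y.$$
Hence (9) with $F=\|y\|^2(z-\bar z)$ yields
$$\begin{aligned}\int\|y\|^2d\omega&=d(d+2)-\mathbb E\|y\|^4+\mathbb E\big[\|y\|^2\big(y^TMy-\bar z^T(I-M)^{1/2}y\big)\big]\\&\le(r+2)\operatorname{tr}M+C|\kappa_4|_F+C|\kappa_3|_F\operatorname{tr}M.\end{aligned}$$
The inequality follows by expanding the moments in cumulants and using (11).

Let $t=\sqrt{r+5/2}$. Suppose first that $\|y\|\ge t$ everywhere on $\partial K$. Then the left side is at least $t^2\operatorname{tr}M$. So either $|\kappa_3|_F\ge c$, or $|\kappa_4|_F\ge c\operatorname{tr}M\ge c\eta$.

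Otherwise a supporting hyperplane gives a unit vector $w$ with $w\cdot y\le t$ almost surely. Let $j=\lceil r/2\rceil+1$ and
$$f(x)=(t-x)(t+x)^2x^{2j}.$$
This polynomial has degree at most $r+6$, and $\mathbb Ef(w\cdot y)\ge0$. Its standard Gaussian expectation is $t(t^2-2j-1)(2j-1)!!\le-t/2$. Moments are polynomials in cumulants, so some cumulant of $w\cdot y$ of order between $3$ and $r+6$ has magnitude at least $c$. ∎

### A.2 The filtered sample

By (7), we may assume that $n$ exceeds any given constant. Write $x\lesssim y$ if $x\le\ell^{B}y$ for an exponent $B$ that may depend on $a$ and $a'$. Constants written as $c,C,C_0$ do not depend on $a$ or $a'$ until Section A.5.

The selected law has density at most $1/\alpha$ times the population density. Its mean is therefore within $C$ of $\mu^*$, and at distance at least $c$ from every supporting hyperplane of $K$. The first batch estimates this mean within $C\sqrt{p\ell/n}$, with probability $1-n^{-2}$. After centering we may thus assume that
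$$\|\mu^*\|\le C,\qquad\{\|x\|\le\rho_0\}\subset K$$
for a constant $\rho_0>0$.

Fix $U$ of dimension at most $r$. Put $\eta=\eta_U$ and $\bar\eta=\max(\eta,1/n)$. Note that
$$S_U\preceq S^*,\qquad \|S_U^{1/2}x\|\le\zeta\|x\|\ \text{ for }x\in U.\tag{12}$$
In the coordinates $z=S_U^{-1/2}(x-\mu_U)$, the set $K$ becomes a cylinder $K'$ over $V'=S_U^{1/2}V$. The origin becomes $z_0=-S_U^{1/2}\Theta\mu^*$, and
$$\|z_0\|\le C,\qquad z_0\pm S_U^{-1/2}x\in K'\ \text{ whenever }\|x\|\le\rho_0.\tag{13}$$
So $1-\eta\ge c$, and Lemma 7 applies in $V'$ with constants independent of $\zeta$. Extend $M$ and $\kappa_k$ by zero to $\mathbb R^p$. If $d=0$, they vanish. The filtered law has mean $m$, covariance $\Sigma$ and cumulants $T_k$ satisfying
$$\|m-\mu_U\|\lesssim\bar\eta,\qquad\Sigma=S_U^{1/2}(I-M)S_U^{1/2},\qquad T_k=(S_U^{1/2})^{\otimes k}\kappa_k.$$

Under the population, $\mathbb E\exp(-X^THX/2)\ge c\zeta^r$. This has two consequences. First, each batch retains at least $c\zeta^rn$ observations, with probability $1-n^{-2}$. Second, comparing densities gives
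$$\eta_{U_r}\le C\zeta^{-r}\eta_{U_t}\qquad\text{for all }t\le r.\tag{14}$$

The filtered law is subgaussian with a bounded constant. Conditionally on earlier batches, each of the following holds with probability $1-n^{-2}$.

- $\|\hat m-m\|+\|\hat\Sigma-\Sigma\|\lesssim\sqrt{p/n}$ (Vershynin, 2018, Section 4.7).
- For a given family of at most $n^2$ unit vectors, all sample joint cumulants of the corresponding projections, up to order $r+6$, have error $\lesssim n^{-1/2}$. This follows by truncating the projections at $C\sqrt\ell$ and applying Hoeffding's inequality and a union bound to their mixed moments.

We use the second statement for the coordinate vectors together with a basis of $U$, and, in the second batch of a round, for $\mathcal A$. Its exponent does not involve $a'$. Given $a$, we therefore choose $a'$ so that
$$|\Psi_k^T(T_{k,n}-T_k)|_\infty\le\lambda.$$
From now on we work on the intersection of these $O(r)$ events, which has probability at least $1-C/n^2$.

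**Lemma 8.** *We have $Y=S^*-L_U+E$, where $L_U\succeq0$ has rank at most $r$ and*
$$\|L_U\|\lesssim\bar\eta,\qquad\|E\|\lesssim\sqrt{p/n},\qquad|E|_\infty\lesssim n^{-1/2}.$$
*Moreover $\|\hat\mu-\mu^*\|\lesssim\bar\eta+\sqrt{p/n}$, and*
$$S_U-\Sigma\preceq(I-\Sigma H)L_U(I-H\Sigma).\tag{15}$$

*Proof.* Put
$$\Delta=\Sigma^{-1}-S_U^{-1}=S_U^{-1/2}M(I-M)^{-1}S_U^{-1/2}.$$
This is positive semidefinite, has rank at most $r$, and has norm $\lesssim\bar\eta$. Let $\tilde S=(\Sigma^{-1}-H)^{-1}=(\Theta+\Delta)^{-1}$ and $L_U=S^*-\tilde S$. Direct multiplication shows that
$$L_U=\tilde S(\Delta+\Delta S^*\Delta)\tilde S,\qquad S_U-\Sigma=\Sigma(\Delta+\Delta S_U\Delta)\Sigma.$$
The claims about $L_U$ follow. So does (15), because $S_U\preceq S^*$ and $\Sigma\tilde S^{-1}=I-\Sigma H$.

Let the columns of $O$ be an orthonormal basis of $U$. Woodbury's formula gives
$$\tilde S=\Sigma+\Sigma O(\zeta^2I-O^T\Sigma O)^{-1}O^T\Sigma,$$
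and $Y$ is the same function of $\hat\Sigma$. Since $O^T\Sigma O\preceq(\epsilon_0+\zeta^{-2})^{-1}I$, the inverted matrix is at least $c\zeta^4I$. This gives the spectral bound on $E=Y-\tilde S$. Entry $(i,j)$ involves only covariances among the projections on $e_i$, $e_j$ and the columns of $O$, which gives the entrywise bound.

Finally, compare the three factors of $\hat\mu$ with those of $\mu^*=S^*S_U^{-1}\mu_U$. ∎

### A.3 Estimating the cumulants

**Lemma 9.** *Let $0<\xi<1$, and suppose that $\xi\eta\ge\ell^{B}(\sqrt p+s)/\sqrt n$ for a sufficiently large exponent $B$. For $3\le k\le r+6$,*
$$|\hat T_k-T_k|_F^2\lesssim\xi\eta^2+\xi^{-3k/2}s^{k/2}\eta/\sqrt n.$$
*The implied exponent does not depend on $\xi$.*

*Proof.* **Step 1: a few dictionary elements control $L_U$.** Choose the dyadic level $\tau\in[\xi\eta/s,2\xi\eta/s)$. By Lemma 8, $|E|_\infty\le\tau/2$ and $\|E\|\le\xi\eta$. Let $J=\{i:(L_U)_{ii}>\tau/2\}$. Then $|J|\lesssim s/\xi$, and $|(L_U)_{ij}|\le\tau/2$ for $i,j\notin J$.

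Put $Q=E-(E-L_U)_\tau$, where the subscript denotes clipping. Clipping is 1-Lipschitz and leaves $E$ unchanged, so $|Q|_F\le|L_U|_F\lesssim\eta$. Also $Q=L_U$ on $J^c\times J^c$.

The matrices $Y_\tau$ and $(E-L_U)_\tau$ differ only on the support of $S^*$, by at most $2\tau$ in each entry. Therefore
$$\|Y_\tau+Q\|\le\|E\|+2s\tau\le5\xi\eta.$$
Let $W$ be spanned by the eigenvectors of $Y_\tau$ whose eigenvalues exceed $6\xi\eta$ in magnitude. Weyl's inequality gives $\dim W\le|Q|_F^2/(\xi\eta)^2\lesssim\xi^{-2}$. For every $x$,
$$x^TQx\le11\xi\eta\|x\|^2+\|Y_\tau\|\,\|P_Wx\|^2,\qquad\|Y_\tau\|\lesssim\eta.$$
Split $x=x_J+x_{J^c}$ and use $L_U\succeq0$. This gives
$$x^TL_Ux\le2x_J^TL_Ux_J+2x_{J^c}^TQx_{J^c}\lesssim\eta\big(\xi\|x\|^2+\|x_J\|^2+\|P_Wx\|^2\big).\tag{16}$$

**Step 2: they also control $T_k$.** Let the columns of $\Phi$ be the vectors $e_i$ for $i\in J$, the chosen eigenbasis of $W$, and the chosen basis of $\hat\Sigma U$. These are $q\lesssim s/\xi^2$ elements of $\mathcal A$. We have
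$$\|H\Sigma x\|\lesssim\|P_{\hat\Sigma U}x\|+\sqrt{p/n}\,\|x\|,\qquad p/n\le\xi.$$
Lemma 7(c) with $u=S_U^{1/2}x$, followed by (15) and (16), gives
$$|T_k(x)|_F^2\lesssim\eta\,x^T(S_U-\Sigma)x\lesssim\eta^2\,x^T(\xi I+\Phi\Phi^T)x.\tag{17}$$

**Step 3: sparse approximation.** Put $N=\Phi^T(\xi I+\Phi\Phi^T)^{-1}$ and $R=\Phi N$. Then $\|N\|\le\xi^{-1/2}$, $\|R\|\le1$ and $I-R=\xi(\xi I+\Phi\Phi^T)^{-1}$.

By (17), the map $x\mapsto T_k((I-R)x)$ has operator norm $\lesssim\sqrt\xi\,\eta$. Its rank is at most $r$, so its Frobenius norm obeys the same bound. Applying $R$ to one index at a time gives
$$|T_k-R^{\otimes k}T_k|_F^2\lesssim\xi\eta^2.$$
Now $R^{\otimes k}T_k=\Psi_k\beta$, where $\beta$ is $N^{\otimes k}T_k$ padded with zeros. Since $|T_k|_F\lesssim\eta$,
$$|\beta|_1\le q^{k/2}\xi^{-k/2}|T_k|_F\lesssim\xi^{-3k/2}s^{k/2}\eta.$$

Compare the objective (5) at $\hat\beta$ and at $\beta$. The noise term $\langle T_{k,n}-T_k,\Psi_k(\hat\beta-\beta)\rangle$ is at most $\lambda(|\hat\beta|_1+|\beta|_1)$. Allowing for optimization error $n^{-2}$, we obtain the usual Lasso bound
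$$|\hat T_k-T_k|_F^2\le|\Psi_k\beta-T_k|_F^2+4\lambda|\beta|_1+2n^{-2}.$$
Since $\xi\eta^2\ge1/n$, the lemma follows. ∎

### A.4 Each round finds a new direction

Put $\xi=\ell^{-B_1}$ and $\delta=\ell^{B_2}\sqrt{(p+s^4)/n}$. The constants are chosen in the order $C_0,a,a',B_1,B_2,C_1$. Here $C_0\ge1$ comes from the next proof, $a=C_0+1$, and each later constant is sufficiently large given the earlier ones.

**Lemma 10.** *If $\eta\ge\delta$, the vector (6) satisfies*
$$\|\hat b\|\le2\ell^{C_0},\qquad\operatorname{dist}(\hat b,U)\ge c,\qquad\operatorname{dist}(\hat b,V)\lesssim\sqrt\xi.$$

*Proof.* Let $A_k$ be the flattening of $(\Sigma^{-1/2})^{\otimes k}T_k$. It has rank at most $r$. The singular values of $\Sigma^{-1/2}S_U^{1/2}$ lie in $[1,C]$, so $\|A_k\|$ is within constant factors of $|\kappa_k|_F$. Lemma 9, condition (7) and $\eta\ge\delta$ give
$$\|\hat A_k-A_k\|\lesssim\sqrt\xi\ \text{ for all }k,\qquad\|\hat A_4-A_4\|\lesssim\sqrt\xi\,\eta.$$
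If every $\|\hat A_k\|$ is below $1/\ell$, then every $|\kappa_k|_F$ is at most $C/\ell$. Lemma 7(d) then gives $\|A_4\|\ge c\eta$. In either case, the selected order $k$ and $\hat\sigma=\|\hat A_k\|$ satisfy
$$\hat\sigma\ge\eta/\ell,\qquad\|\hat A_k-A_k\|\lesssim\sqrt\xi\,\hat\sigma.$$

Write $\hat A_k\hat w=\hat\sigma\hat v$ with $\|\hat w\|=1$. Define $v=A_k\hat w/\hat\sigma$ and $b=\Sigma^{-1/2}v$. Then $\|\hat v-v\|+\|\hat b-b\|\lesssim\sqrt\xi$. Moreover,
$$\hat\sigma b=S_U^{-1/2}(I-M)^{-1}g,$$
where $g\in V'$ is the contraction of $\kappa_k$ with a tensor of order $k-1$ and Frobenius norm at most $C$. Hence $b\in V$.

To bound $\|b\|$, let $\|x\|\le\rho_0$ and $u=S_U^{-1/2}x$. By (13) and Lemma 7(b),
$$\hat\sigma\,|x\cdot b|\le|u\cdot g|+\|Mu\|\,\|(I-M)^{-1}g\|\le C\eta\ell^C.$$
Thus $\|b\|\le\ell^{C_0}$ for a constant $C_0$ that does not depend on $\zeta$. On the other hand, (12) gives
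$$\tfrac12\le\|v\|=\|\Sigma^{1/2}b\|\le\|S_U^{1/2}b\|\le\zeta\|b\|+C\operatorname{dist}(b,U).$$
Since $\zeta\|b\|\le1/\ell$, we get $\operatorname{dist}(b,U)\ge c$. For large $B_1$, these conclusions pass from $b$ to $\hat b$. ∎

### A.5 Proofs of the upper bounds

**Proof of Theorem 1.** If $\eta_{U_t}<\delta$ for some $t<d$, then $\eta_{U_r}\lesssim\delta$ by (14).

Otherwise Lemma 10 applies in each of the first $d$ rounds. The vectors found have norm $\lesssim1$ and span a parallelepiped of volume at least $c^d$. The reciprocal of the smallest singular value of the matrix they form is therefore $\lesssim1$. It follows that every unit vector of $U_d$ is within $\lesssim\sqrt\xi$ of $V$. These subspaces have equal dimension, so $\|P_{U_d}-P_V\|\le\zeta$ for large $B_1$.

By (12) and (13), each unit projection in $V$ now has mean and standard deviation at most $C\zeta$ in magnitude under $N(\mu_{U_d},S_{U_d})$. Since $K\supset\{\|P_Vx\|\le\rho_0\}$,
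$$\eta_{U_d}\le Ce^{-c/\zeta^2}\le1/n,\qquad\text{and so}\qquad\eta_{U_r}\lesssim1/n.\tag{18}$$
In both cases, Lemma 8 with $U=U_r$ proves the theorem. ∎

**Proof of Theorem 2.** Apply Lemma 7 with $U=\{0\}$. Part (a) and the minimality of $V$ show that $L^*$ has range $S^*V$ and rank $d$. Part (b) shows that $\|L^*\Theta x\|\le C$ whenever $\pm x\in K$.

Now let $\dim U<d$, and choose a unit vector $u\in V\cap U^\perp$. Since $\Theta u\cdot S^*u=1$, the projection of $\Theta u$ on $S^*V$ has norm at least $\epsilon_0$. Hence $\|L^*\Theta u\|\ge\theta\epsilon_0$. For a large enough constant $T$, one of $\pm Tu$ must lie outside $K$. Separation gives a unit vector $\nu$ with
$$K\subset\{x:\nu\cdot x\le T|\nu\cdot u|\}.$$
Under $N(\mu_U,S_U)$, the variance of $\nu\cdot x$ is at least $(\nu\cdot u)^2/(u^TS_U^{-1}u)\ge\epsilon_0(\nu\cdot u)^2$. By (13), its mean is within $C$ standard deviations of zero. So $\eta_U$ exceeds a positive constant depending on $\theta$, and by (7) this constant exceeds $\delta$.

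Thus (18) holds. Lemma 8 and the bound $\|\Sigma_n-\Sigma^*\|\lesssim\sqrt{p/n}$, valid with probability $1-n^{-2}$, give the two error bounds. The rank statement follows from Weyl's inequality and (7). The sign statement follows from the entrywise bound. ∎

**Proof of Corollary 3.** Put $G=\hat S_s-S^*$, which has at most $2sp$ nonzero entries. From $|Y-\hat S_s|_F\le|Y-S^*|_F$ we get $|G|_F^2\le2\langle G,E-L_{U_r}\rangle$. Hence
$$|G|_F\le2\sqrt{2sp}\,|E|_\infty+2|L_{U_r}|_F,$$
and Lemma 8 applies. ∎

**Proof of Corollary 4.** The Brascamp–Lieb inequality and the density bound give $cS^*\preceq\Sigma^*\preceq S^*$, with $c$ depending only on $\alpha$. With probability $1-1/n$, the sample covariance of half of the data is within a factor 2 of $\Sigma^*$ in the semidefinite order. Standardize the other half by it. This preserves (1) and (C2), and (C1) then holds with $s=p$. Theorem 1 and Corollary 3 bound the errors in the mean and, in Frobenius norm, in the covariance. The Gaussian relative entropy formula and Pinsker's inequality convert these into the stated bound. ∎

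### A.6 Proofs of the lower bounds

**Proof of Theorem 5.** Let $w=(e_1+e_2)/\sqrt2$ and $y=w\cdot x$. Let $P_0$ be $N(0,I)$ conditioned on $|y|\le1$. For a small absolute constant $\vartheta>0$ and $G\sim N(0,1)$, define $g(y)$ by
$$\Pr(|G|\le g(y))=\pi(y):=\tfrac12\exp\Big(-\frac{\vartheta y^2}{2(1+\vartheta)}\Big).$$
Then $g(y)=F(\vartheta y^2/(1+\vartheta))$ for a fixed smooth $F$ with $F'(0)<0$. So $g$ is concave on $[-1,1]$ when $\vartheta$ is small.

For a unit vector $v\perp e_1,e_2$, let $P_v$ be $N(0,I+\vartheta ww^T)$ conditioned on the convex set
$$\{|y|\le1,\ |v\cdot x|\le g(y)\}.$$
These models satisfy (C1) and (C2) as stated. The nonzero eigenvalues of $L^*$ depend on neither $p$ nor $v$. The entry $S^*_{12}$ is $0$ under $P_0$ and $\vartheta/2$ under $P_v$.

The choice of $\pi$ gives $y$ the same law under $P_0$ and $P_v$, and
$$\frac{dP_v}{dP_0}=\frac{1\{|v\cdot x|\le g(y)\}}{\pi(y)}.$$
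Given $y$, this is an even function of $v\cdot x$, with mean 1 and variance at most 2. Its Hermite expansion therefore gives
$$\mathbb E_0\Big[\frac{dP_v}{dP_0}\frac{dP_{v'}}{dP_0}\Big]\le1+2(v\cdot v')^2.$$
Let the last $p-2$ coordinates of $v$ be independent signs divided by $\sqrt{p-2}$. The chi-square divergence of $\mathbb E_vP_v^{\otimes n}$ from $P_0^{\otimes n}$ is at most
$$\mathbb Ee^{2n(v\cdot v')^2}-1\le\Big(1-\frac{4n}{p-2}\Big)^{-1/2}-1\le0.12.$$
The total variation distance is then below $1/5$, which proves the theorem. ∎

If $v\cdot x$ is replaced by an unobserved independent Gaussian, the two observed laws coincide. This is the non-identifiability claimed in Section 5.

**Proof of Proposition 6.** Put $\eta=cs^2/(D^2\ell^2\sqrt n)$, so that $\log(1/\eta)\le\ell$. Choose $t$ with $\Pr(|G|>t)=\eta$, and set $1+\vartheta=1/\operatorname{Var}(G\mid|G|\le t)$. Mills' ratio gives $\eta\le\vartheta\le C\eta\log(1/\eta)$.

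Take $v$ uniform among vectors with exactly $s$ nonzero entries, each $\pm s^{-1/2}$. Condition $N(0,I+\vartheta vv^T)$ on $|v\cdot x|\le t\sqrt{1+\vartheta}$.

Let $h_k$ be the orthonormal Hermite polynomials, and let $a_k=\mathbb Eh_k(v\cdot X)$ under this law. Then $a_1=a_2=a_3=0$. For $k\ge4$, the expectation before truncation is at most $\vartheta^{k/2}\le\eta$. Hölder's inequality with exponent $\log(1/\eta)$ and Gaussian hypercontractivity bound the removed part by $\eta(C\ell)^{k/2}$. Thus $|a_k|\le\eta(C\ell)^{k/2}$.

Expand the likelihood ratio in Hermite polynomials, as in Mao and Wein (2021). Its projection on degrees at most $D$ has squared norm
$$\sum_{j\le D}\mathbb E(v\cdot v')^j\;[x^j]\Big(\sum_{k\ge0}a_k^2x^k\Big)^n,$$
where $v'$ is an independent copy of $v$ and $[x^j]$ extracts a coefficient.

The overlap $N$ of the two supports is hypergeometric with mean at most 1, so $\mathbb Ee^N\le6$. Hence $\mathbb E|v\cdot v'|^j\le(6D/s)^j$ for $j\le D$. The squared norm is therefore at most
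$$\Big(1+\sum_{k\ge4}\eta^2(CD\ell/s)^k\Big)^n\le\exp\big(Cn\eta^2(D\ell/s)^4\big)\le\tfrac54$$
for small $c$. Cauchy–Schwarz finishes the proof. ∎
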